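\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gap}{\mathbf{cal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fhat}{\widehat f}
\newcommand{\ghat}{\widehat g}
\newcommand{\eps}{\varepsilon}

\title{The price of attribute-blind learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a group can lose when the learner does not know that the group exists. For every class of scores containing the Bayes score, every feature distribution and every sample size, there is a single learner whose expected calibration gap on each group of mass $p$ is at most $\sqrt{r/p}$. Here $r$ is the minimax excess risk, on that group, of a learner that knows the group and serves nobody else. The groups are unrestricted, and the class need not be learnable on the population as a whole. The bound is sharp, constant included, up to a factor $\sqrt{1-p}$.

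Empirical risk minimization obeys no bound of this kind. We show that reweighting the examples repairs it, with the standard risk bound for the group's own minimizer in place of $r$. The weights use neither labels nor attributes, and take polynomially many least-squares fits to compute. No learner limited to polynomially many fits does better. For such learners, about $\sqrt n$ of the $n$ examples is the size at which an unnamed group can be protected.
\end{abstract}

\section{Introduction}

Most risk scores are trained without reference to the groups on which they are later judged. Sensitive attributes often go unrecorded, and many groups that matter are not named until after deployment. \citet{lsh} gave a reason for optimism about this practice. They showed that a score with small excess risk is nearly calibrated on every group of non-negligible mass, whether or not the learner observed the group. They also gave instances on which no learner that outputs a score from the model class is substantially better calibrated than the empirical risk minimizer (ERM).

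Their guarantee charges each group for the excess risk of the entire population. A group on which prediction is easy receives no guarantee if the model class is too rich to be learned on everybody else. Its members would ask a different question: how does our score compare with the one we would have received from a learner that knew about us? The answer measures what being identified is worth to them.

In this work, we answer the question for arbitrary model classes, feature distributions and groups. Blindness multiplies the error of a group of mass $p$ by at most $1/\sqrt p$, and this factor cannot be avoided. Ordinary ERM can do arbitrarily worse. A reweighted ERM, which imposes no fairness constraint, pays the same factor relative to the group's own ERM.

\subsection{Our results}

Let $X$ denote features, $Y\in\{0,1\}$ an outcome and $A$ a discrete attribute, and write $p_a=\Pr[A=a]$. Following \citet{lsh}, the \emph{calibration gap} of a score $f$ on group $a$ is
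\[
\gap_f(a;A)=\E\big[\,|f(X)-\E[Y\mid f(X),A]|\ \big|\ A=a\big].
\]
Let $\cL(f)$ be the risk under the square loss, and $\cL^*$ the risk of the Bayes score $\E[Y\mid X,A]$. Their per-group bound is, up to a constant,
\begin{equation}\label{eq:lsh}
\gap_f(a;A)\le\sqrt{(\cL(f)-\cL^*)/p_a}.
\end{equation}

A learner is \emph{blind} if it is told nothing about $A$. We compare it with a \emph{dedicated} learner, which knows the group, uses all $n$ examples and is evaluated on that group alone. Let $r_a$ be the minimax excess risk of a dedicated learner. Our main result replaces the population's excess risk in \eqref{eq:lsh} by $r_a$.

\begin{theorem}[Informal]\label{inf:main}
For every class $\F$, feature distribution and sample size, there is one blind learner $\fhat$ such that, whenever $\F$ contains the Bayes score, every group satisfies
\[
\E\,\gap_{\fhat}(a;A)\le\sqrt{r_a/p_a}.
\]
\end{theorem}

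The bound has no term for the number or complexity of the groups, and none for the complexity of $\F$ outside the group. It also holds for the mean absolute distance to the Bayes score, so it is not met by predicting a group average. The class need not be known in advance. A single learner competes with every correct class on a countable list, while matching the overall risk of any given learner.

A dedicated learner has root mean square error $\sqrt{r_a}$. The remaining factor is therefore the price of blindness, and we show that it is exact for small groups.

\begin{theorem}[Informal]
For every $p\in(0,1)$ there are problems on which every blind learner has, on some group of mass $p$,
\[
\E\,\gap_{\fhat}(a;A)\ge(1-o(1))\sqrt{1-p}\,\sqrt{r_a/p}.
\]
\end{theorem}

ERM does not satisfy Theorem~\ref{inf:main} with any constant. For $\ell_1$-constrained linear scores, half of the population can have $r_a=O(1/n)$ and still suffer a gap of about $1/4$ under ERM. The learner of Theorem~\ref{inf:main}, on the other hand, is not explicit and needs the feature distribution. Our next result has neither drawback. Let $\cE_a$ be the standard localized Rademacher bound on the excess risk of ERM trained on group $a$ alone, and let $\cE$ be the same bound for the whole population.

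\begin{theorem}[Informal]\label{inf:erm}
From the training features alone, polynomially many least-squares fits produce weights for which the weighted ERM satisfies, for every group,
\[
\E\,\gap_{\fhat}(a;A)\le20\sqrt{\min\{\cE_a,\cE\}/p_a}.
\]
\end{theorem}

The weighted ERM thus keeps the guarantee that \eqref{eq:lsh} gives to ERM, and adds one for each group. For example, if $\F$ spans a $d$-dimensional space on a group, the group is nearly calibrated once it has many more than $\sqrt{dn}$ examples. This threshold is inherent.

\begin{theorem}[Informal]
A blind learner that accesses $\F$ through polynomially many least-squares fits cannot improve the bound $\sqrt{\cE_a/p_a}$ by more than a constant factor. It can have a constant gap on a group with about $\sqrt{n\log n}$ examples whose own ERM has excess risk $O(\sqrt{\log n/n})$.
\end{theorem}

Both upper bounds rest on one observation. The difficulty of learning a reweighted population is a \emph{sublinear} function of the weights. Among the weightings of a given difficulty, take the one with the largest geometric mean. Its optimality condition says that no easy group has been given low weights, since raising them would have been cheap.

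\subsection{Related work}

\citet{bghn,bghkn} go beyond \eqref{eq:lsh} by deriving calibration from optimality under post-processing, without closeness to the Bayes score. Their groups must be computable by models smaller than the predictor. Multicalibration \citep{hkrr,clnr,oko1} and multi-group learning \citep{ry,th,scgs,oko2} also allow an arbitrary Bayes score, and pay for the size or dimension of a given family of groups. \citet{hp} assume a known class for the Bayes score and characterize multicalibration by a joint dimension of that class and the family, in the worst case over feature distributions. We fix no family, and compare with each group's exact minimax risk under the actual feature distribution.

With noiseless labels, \citet{adhl} bound the error of a consistent classifier on an unknown group by the VC dimension on that group; see also \citet{bdh} for the transductive setting. Proposition~\ref{prop:erm} shows that noise destroys this property of ERM. An unknown group is also an unknown covariate shift. Maximum likelihood is optimal under such shifts in regular parametric models \citep{ge}, so the price of blindness is not paid on every problem. ERM is known to be suboptimal under shift for kernel classes \citep{mpw} and under misspecification \citep{ack}. Distributionally robust learning \citep{hsnl} protects unnamed groups by bounding the largest group risk, which is one bound common to all groups.

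Maximizing a geometric mean is the idea behind Nash bargaining \citep{nash}, proportional fairness \citep{kelly} and the factorization theorem of \citet{loz}. Its closest use is by \citet{kjwcm}, whose classifier gives every group a fraction of its best attainable accuracy, scaled by the group's mass. We apply the idea to estimation error, which yields bounds that vanish with the sample size. Our complexity measure is the offset Rademacher complexity of \citet{lrs}. Lemma~\ref{lem:proj} is a finite-sample regression analogue of a theorem of \citet{kosoy}, proved by the fixed-point method for regret minimization \citep{sl,ggm}.

\section{Formal setup and results}

Features $X\in\X$ have law $\mu$, and a score is a function $\X\to[0,1]$. We write $f^B(x,a)=\E[Y\mid X=x,A=a]$ and $f^U(x)=\E[Y\mid X=x]$. Under the square loss, $\cL(f)-\cL^*=\E(f-f^B)^2$. Since $f-\E[Y\mid f,A]=\E[f-f^B\mid f,A]$, Jensen's inequality gives, for $p_a>0$,
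\begin{equation}\label{eq:sandwich}
\big|\E[f-f^B\mid A=a]\big|\le\gap_f(a;A)\le\E\big[|f-f^B|\ \big|\ A=a\big]\le\sqrt{\frac{\cL(f)-\cL^*}{p_a}}.
\end{equation}
We call $A$ \emph{redundant} if $Y$ is independent of $A$ given $X$, so that $f^B=f^U$. Every function of $X$ is redundant, and so is every attribute for which $\F$ contains $f^B$.

A blind learner maps an i.i.d.\ sample $S=\{(X_i,Y_i)\}_{i\le n}$ to a score. It may be randomized and may output scores outside $\F$. Let $P_f$ be the law of $S$ when $f^U=f$. We assume that suprema and selections are measurable and that least-squares minima are attained. This is automatic when $\X$ is finite and $\F$ is closed. Logarithms are natural. Proofs are in the appendix.

\begin{definition}[Dedicated risk]
Fix $\mu$, $\F$ and $n$. For bounded $v:\X\to[0,\infty)$, let
\[
R(v)=\inf_{\ghat}\ \sup_{f\in\F}\ \E_{S\sim P_f}\int v\,(\ghat-f)^2\,d\mu,
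\]
where the infimum is over all learners. With $v_a(x)=\Pr[A=a\mid X=x]$, the dedicated risk of group $a$ is $r_a=r_a(\F)=R(v_a)/p_a$.
\end{definition}

For a redundant attribute, $r_a$ is the minimax excess risk on group $a$ among learners that know $\mu$, $\F$ and the law of $A$ given $X$. Revealing the training attributes would not help such a learner, since it can simulate them.

\subsection{Calibration for every group}

The main theorem assigns to each individual an error budget $s(x)$ before any label is seen. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\begin{theorem}[The price of blindness is at most $1/\sqrt{p_a}$]\label{thm:main}
For every $\mu$, $\F$ and $n$, there are a blind learner $\fhat$ and a function $s:\X\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $\E[s(X)\mid A=a]\le r_a$ for every attribute $A$ and group $a$;
\item[(b)] if $f^U\in\F$, then $Z:=\int(\fhat-f^U)^2/s\,d\mu$ satisfies $\E Z\le1$.
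\end{itemize}
Consequently, if $f^U\in\F$, then almost surely, for all attributes and groups simultaneously,
\begin{equation}\label{eq:main}
\E_X\big[|\fhat-f^U|\ \big|\ A=a\big]\le\sqrt{Z\,r_a/p_a}.
\end{equation}
In particular, $\E\,\gap_{\fhat}(a;A)\le\sqrt{r_a/p_a}$ for every redundant attribute.
\end{theorem}

By Markov's inequality, with probability $1-\delta$ the bound $\sqrt{r_a/(\delta p_a)}$ holds for all groups at once. This includes groups chosen after inspecting both $\fhat$ and $f^U$. If $A$ is not redundant, \eqref{eq:sandwich} adds the term $\E[|f^B-f^U|\mid A=a]$ to the calibration bound.

A wrong choice of $\F$ could make this learner inaccurate. The next theorem removes that danger: a wrong class does no harm, and a correct class costs only the logarithm of its position in a list.

\begin{theorem}[Adaptation without loss of accuracy]\label{thm:adapt}
Fix $\mu$, classes $\F_1,\F_2,\dots$ and any blind learner $\ghat$ that uses $n$ examples. There is a blind learner $\fhat$ that uses $2n$ examples such that, for every distribution with feature law $\mu$:
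\begin{itemize}
\item[(a)] $\E\cL(\fhat)\le\E\cL(\ghat)+3/n$;
\item[(b)] for every $j$ with $f^U\in\F_j$, every redundant attribute and every group,
\[
\E\,\gap_{\fhat}(a;A)\le3\sqrt{\frac{r_a(\F_j)}{p_a}}+5\sqrt{\frac{\log(2j)}{p_an}},
\]
where $r_a(\F_j)$ is the dedicated risk with $n$ examples.
\end{itemize}
\end{theorem}

\subsection{Calibration of the reweighted ERM}

We first show that ERM does not have the property in Theorem~\ref{thm:main}. It can spend a norm budget on fitting noise in one part of the population, at the expense of another.

\begin{proposition}[ERM pays an unbounded price]\label{prop:erm}
For all $p\in(0,1)$, $n\ge1$ and $\eta>0$, there are a distribution, a class of $\ell_1$-constrained linear scores containing $f^B$, and a group of mass $p$ with the following properties. Every score in the class is constant on the group, and $r_a\le1/(4pn)$. Yet every ERM has $\E\,\gap_{\fhat}(a;A)\ge(1-p)/2-\eta$.
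\end{proposition}

From now on $\mu$ need not be known. Fix a tolerance $\tau\in[1/n,1]$ for approximation error, and let $\F-\F=\{f-f':f,f'\in\F\}$. For $e\in\F-\F$ write $e_i=e(X_i)$, and let $\eps_1,\dots,\eps_n$ be independent uniform signs.

\begin{definition}[Weighted complexity]
For $w\in[0,\infty)^n$, let
\[
\Omega(w)=\E_\eps\sup_{e\in\F-\F}\sum_{i=1}^nw_i\,(8\eps_ie_i-e_i^2),
\qquad
\Omega_\tau(w)=\Omega(w)+n\tau\|w\|_\infty .
\]
With $I_i=\one\{A_i=a\}$, and $\one$ the all-ones vector, let
\[
\cE_a=\frac{\E\,\Omega(I)+n\tau}{np_a},\qquad\cE=\frac{\E\,\Omega(\one)+n\tau}{n}.
\]
\end{definition}

The quantity $\Omega(w)$ measures how well the class fits random labels under the weights $w$. If $\min_\F\cL-\cL^*\le\tau$, the ERM trained on group $a$ alone has expected excess risk at most $34\,\cE_a$ on that group (Appendix~\ref{app:erm}). Likewise, ordinary ERM has expected excess risk at most $34\,\cE$.

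Our learner is the weighted ERM $\fhat_u\in\arg\min_{f\in\F}\sum_iu_i(f(X_i)-Y_i)^2$, where $u$ approximates
\begin{equation}\label{eq:weights}
w^*+\frac{n}{\Omega_\tau(\one)}\,\one,
\qquad
w^*=\arg\min_{w>0}\Psi(w),
\qquad
\Psi(w)=\Omega_\tau(w)-\sum_{i=1}^n\log w_i .
\end{equation}
This program is convex even when $\F$ is not. An \emph{oracle call} specifies finitely many points, nonnegative weights and real targets. It returns a minimizer of the weighted squared error over $\F$ or over $\F-\F$, as requested. The two kinds of call are equivalent when $\F$ is convex and symmetric about $1/2$.

\begin{theorem}[Calibration of the reweighted ERM]\label{thm:erm}
Let $n\ge2$. There is a randomized procedure that, given $X_1,\dots,X_n$ and $\tau$, makes $O(n^4\log n)$ oracle calls and returns weights $u$ with the following property. For every distribution and attribute with $\min_{f\in\F}\cL(f)-\cL^*\le\tau$, and every group $a$,
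\[
\E\,\gap_{\fhat_u}(a;A)\le20\sqrt{\frac{\min\{\cE_a,\cE\}}{p_a}},
\qquad
\E\sqrt{\cL(\fhat_u)-\cL^*}\le16\sqrt{\cE}.
\]
\end{theorem}

\begin{example}\label{ex}
Let $f^B\in\F$ and $\tau=1/n$. If $\F$ satisfies a uniform law of large numbers on a fixed group, then $\E\,\Omega(I)=o(n)$, so the group's gap tends to zero whatever $\F$ does elsewhere. If $\F$ spans a space of dimension $d\ge1$ on the group, completing the square gives $\Omega(I)\le16d$, and the gap is $O(\sqrt{dn}/(p_an))$. On the instance of Proposition~\ref{prop:erm} with $p=1/2$, reweighting reduces the gap from about $1/4$ to $O(1/\sqrt n)$.
\end{example}

\subsection{Lower bounds for blind learning}

Our first lower bound applies to all blind learners, with any amount of computation.

\begin{theorem}[The price of blindness is at least $\sqrt{(1-p)/p}$]\label{thm:stat}
Let $p\in(0,1)$, $\gamma\in(0,1/2]$, $n\ge1$ and $\eta>0$. There are a feature law, a class $\F$ of $\ell_1$-constrained linear scores, and a family of groups of mass $p$, each determined by $X$ and each with
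\[
r_a\le\gamma^2p(1-p)+\frac1{4pn},
\]
such that every blind learner has $\E\,\gap_{\fhat}(a;A)\ge\gamma(1-p)-\eta$ for some $f^U\in\F$ and some group in the family.
\end{theorem}

Letting $n\to\infty$ and $\eta\to0$ shows that the constant $1$ in Theorem~\ref{thm:main} cannot be replaced by anything below $\sqrt{1-p}$. The group is fixed before the sample is drawn. The second lower bound matches Theorem~\ref{thm:erm}.

\begin{theorem}[Lower bound for oracle learners]\label{thm:oracle}
Let $Q\ge1$ and $t=\lceil8\log(16Q)\rceil$. Let $p\in(0,1/2]$ and $\gamma\in(0,1/8]$ satisfy $\gamma^2p^2n\ge t$. There is a finite $\X$, with uniform $\mu$, such that the following holds for every blind learner that accesses its class only through at most $Q$ oracle calls. There are a distribution, a convex class $\F$ containing $f^B$, a valid oracle for $\F$, and an attribute $A\in\{-1,0,1\}$ for which:
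\begin{itemize}
\item[(a)] both groups $a=\pm1$ have $p/2\le p_a\le2p$ and $\cE_a\le120\,p\gamma^2$, where $\tau=1/n$;
\item[(b)] with probability at least $3/4$, one of them has $\gap_{\fhat}(a;A)\ge\gamma/2\ge\frac1{32}\sqrt{\cE_a/p_a}$.
\end{itemize}
\end{theorem}

Take $Q$ polynomial in $n$, $\gamma=1/8$ and $p=8\sqrt{t/n}$. A group with $\Theta(\sqrt{n\log n})$ expected examples then has a constant gap, although its own ERM has excess risk $O(\sqrt{\log n/n})$. The obstacle is computational: a learner that is handed the class explicitly attains a gap of $O(\gamma\sqrt p)$ (Appendix~\ref{app:oracle}).

\paragraph{Conclusion.}
When the model class contains the Bayes score, knowing a group of mass $p$ is worth at most a factor $1/\sqrt p$ in that group's error, and sometimes essentially that much. Large groups can therefore be protected without being named, although ordinary ERM does not protect them. For small groups, there are problems on which no algorithm is a substitute for knowing who they are. Like the bounds of \citet{lsh}, ours need a class that contains or approximates the Bayes score. They do nothing about the violations of separation and independence that those authors trace to the Bayes score itself.

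\appendix

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{The minimax risk is a support function.}
Let $P_0$ be the law of the sample when the labels are fair coins. Every $P_f$ has density at most $2^n$ with respect to $P_0$. By Jensen's inequality, randomization does not lower $R(v)$. We may therefore identify learners with the set
\[
\mathcal H=\{h\in L^2(P_0\times\mu):0\le h\le1\},
\]
which is convex and weakly compact. For bounded $v\ge0$, the risk $\E_{P_f}\int v\,(h(S,\cdot)-f)^2d\mu$ is convex and norm-continuous in $h$, hence weakly lower semicontinuous.

We use the minimax theorem of \citet{fan}: $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. Apply it to $\mathcal H$ and the finitely supported priors $\pi$ on $\F$. Against a fixed prior, the posterior mean is optimal for every $v$ at once. Hence the infimum defining $R(v)$ is attained, and
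\[
R(v)=\sup_\pi\int vB_\pi\,d\mu,\qquad B_\pi(x)=\E\,\mathrm{Var}\big(f(x)\mid S\big),
\]
where $f\sim\pi$ and $S\sim P_f$. Let $\cS$ be the closed convex hull of the functions $B_\pi$ in $L^2(\mu)$. It is weakly compact, its members take values in $[0,1]$, and
\begin{equation}\label{eq:support}
R(v)=\max_{s\in\cS}\int vs\,d\mu .
\end{equation}
Taking $v=v_a$ shows that every $s\in\cS$ satisfies (a).

\paragraph{Choosing the budget.}
For $\eta>0$, the functional $s\mapsto\int\log(s+\eta)\,d\mu$ is concave and norm-continuous on $\cS$, so it has a maximizer $s_\eta$. Its derivative at $s_\eta$ in the direction of any $s'\in\cS$ is nonpositive, which gives
\[
\int\frac{s'}{s_\eta+\eta}\,d\mu\le\int\frac{s_\eta}{s_\eta+\eta}\,d\mu\le1.
\]
By \eqref{eq:support}, $R(1/(s_\eta+\eta))\le1$. So some $h_\eta\in\mathcal H$ satisfies
\begin{equation}\label{eq:eta}
\E_{P_f}\int\frac{(h_\eta-f)^2}{s_\eta+\eta}\,d\mu\le1\qquad\text{for all }f\in\F.
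\end{equation}

Take $\eta\to0$ along a sequence on which $(h_\eta,s_\eta+\eta)$ converges weakly to some $(\fhat,s)\in\mathcal H\times\cS$. By Mazur's lemma, a sequence of convex combinations converges to $(\fhat,s)$ in norm, and a subsequence converges almost everywhere. The function $(e,s)\mapsto e^2/s$ is jointly convex and lower semicontinuous on $\R\times[0,\infty)$. Thus \eqref{eq:eta} holds for the convex combinations and, by Fatou's lemma, for the limit. This proves (b).

\paragraph{Individual groups.}
When $Z<\infty$, the Cauchy--Schwarz inequality, $v_a^2\le v_a$ and (a) give
\begin{equation}\label{eq:cs}
\int v_a|\fhat-f^U|\,d\mu\le\Big(Z\int v_a^2\,s\,d\mu\Big)^{1/2}\le\sqrt{Zp_ar_a}.
\end{equation}
Dividing by $p_a$ proves \eqref{eq:main}. The last claim follows from \eqref{eq:sandwich} and $\E\sqrt Z\le1$. \qed

\section{Proof of Theorem~\ref{thm:adapt}}

In this section, norms and distances are in $L^2(\mu)$. The following lemma finds a score close to every listed convex set that contains the truth, regardless of the sizes of the sets.

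\begin{lemma}\label{lem:proj}
Let $\{K_z\}$ be countably many nonempty closed convex sets of scores, with positive weights $\pi(z)$ summing to $1$. From $n$ examples one can form a score $\fhat$ such that, for every $z$:
\begin{itemize}
\item[(i)] if $f^U\in K_z$, then $\E\,\mathrm{dist}(\fhat,K_z)^2\le\frac4n\log\frac1{\pi(z)}$;
\item[(ii)] if $K_z=\{g\}$, then $\E\cL(\fhat)\le\cL(g)+\frac4n\log\frac1{\pi(z)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi_z$ be the projection onto $K_z$, and put $\pi_1=\pi$. At step $i$, let $h_i$ minimize $\sum_z\pi_i(z)\,\mathrm{dist}(h,K_z)^2$ over $L^2(\mu)$. This function is convex and coercive, with gradient $2\sum_z\pi_i(z)(h-\Pi_zh)$. So a minimizer exists and satisfies $h_i=\sum_z\pi_i(z)\Pi_zh_i$. In particular, it is a score. Define
\[
c_{i,z}=\Pi_zh_i-h_i,\qquad
\zeta_{i,z}=c_{i,z}(X_i)\,(Y_i-h_i(X_i)),\qquad
\pi_{i+1}(z)=\pi_i(z)(1+\zeta_{i,z}/2).
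\]
Since $|\zeta_{i,z}|\le1$ and $\sum_z\pi_i(z)c_{i,z}=0$, each $\pi_i$ is almost surely a probability vector. From $\pi_{n+1}(z)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\[
\sum_i(2\zeta_{i,z}-\zeta_{i,z}^2)\le4\log(1/\pi(z)).
\]
Given the past, the $i$th summand has expectation at least
\[
2\langle c_{i,z},f^U-h_i\rangle-\|c_{i,z}\|^2=\|h_i-f^U\|^2-\|\Pi_zh_i-f^U\|^2.
\]
In case (i), this is at least $\mathrm{dist}(h_i,K_z)^2$, by the Pythagorean inequality for projections. In case (ii), it equals $\cL(h_i)-\cL(g)$. Both expressions are convex in $h_i$, so $\fhat=\frac1n\sum_ih_i$ has the stated properties.
\end{proof}

On the first $n$ examples, train $\ghat$ and, for each $j$, the learner $\fhat_j$ of Theorem~\ref{thm:main} for $\F_j$. Let $s_j$ and $Z_j$ be the corresponding budget and variable. Apply Lemma~\ref{lem:proj} to the other $n$ examples. Use the set $\{\ghat\}$ with weight $1/2$, and for integers $j,k\ge1$ the sets
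\[
K_{j,k}=\Big\{\text{scores }g:\int\frac{(g-\fhat_j)^2}{s_j}\,d\mu\le k\Big\}
\quad\text{with weights}\quad\frac1{2j(j+1)k(k+1)}.
\]
These sets are convex, contain $\fhat_j$, and are closed by Fatou's lemma. Part (a) follows from (ii), since $4\log2\le3$.

For (b), suppose $f^U\in\F_j$ and let $k=\max\{1,\lceil Z_j\rceil\}$. This index depends only on the first half of the data, $f^U\in K_{j,k}$, and $\E k\le2$. Let $g$ be the projection of $\fhat$ onto $K_{j,k}$. By (i) and Jensen's inequality,
\[
\E\|\fhat-g\|^2\le\frac4n\E\log(8j^2k^2)\le\frac4n\log(32j^2)\le\frac{20\log(2j)}n.
\]
Both $g$ and $f^U$ lie in $K_{j,k}$, so $\int(g-f^U)^2/s_j\,d\mu\le4k$. Arguing as in \eqref{eq:cs},
\[
\int v_a|\fhat-f^U|\,d\mu\le2\sqrt{k\,p_a\,r_a(\F_j)}+\sqrt{p_a}\,\|\fhat-g\|.
\]
Take expectations, divide by $p_a$ and apply \eqref{eq:sandwich}. \qed

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

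\subsection{The weights}

As an average of suprema of linear functions of $w$, the map $\Omega$ is positively homogeneous and subadditive. It is nonnegative because $0\in\F-\F$. The same properties hold for $\Omega_\tau$. The function $\Psi$ is strictly convex, and it tends to infinity at the boundary of the positive orthant and at infinity. So $w^*$ exists and is unique.

\begin{lemma}\label{lem:nash}
We have $\Omega_\tau(w^*)=n$, and $\sum_iv_i/w_i^*\le\Omega_\tau(v)$ for every $v\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\lambda\Omega_\tau(w^*)-n\log\lambda$ is minimized at $\lambda=1$, which gives the first claim. For $\lambda>0$, subadditivity gives
\[
0\le\Psi(w^*+\lambda v)-\Psi(w^*)\le\lambda\Omega_\tau(v)-\sum_i\log(1+\lambda v_i/w_i^*).
\]
Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\begin{lemma}\label{lem:compute}
With $O(n^4\log n)$ oracle calls one can compute weights $u$ that, with probability at least $1-1/n$, satisfy
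\begin{equation}\label{eq:balanced}
\Omega_\tau(u)\le4n,\qquad u_i\ge\frac12\max\Big\{w_i^*,\frac n{\Omega_\tau(\one)}\Big\}\quad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
Each term $8\eps_ie_i-e_i^2$ lies in $[-9,7]$. Lemma~\ref{lem:nash}, applied to a coordinate vector, gives $1/w_i^*\le7+n\tau\le8n\tau$. It also gives $n\tau\|w^*\|_\infty\le n$. So $w^*$ lies in the box $[1/(8n\tau),1/\tau]^n$, whose diameter is $D\le\sqrt n/\tau$.

Given $w$ and random signs, one call finds the $e\in\F-\F$ minimizing $\sum_iw_i(e_i-4\eps_i)^2$. This $e$ attains the supremum in the definition of $\Omega(w)$, so $(8\eps_ie_i-e_i^2)_i$ is an unbiased stochastic subgradient of $\Omega$. On the box, we obtain stochastic subgradients of $\Psi$ with entries at most $18n\tau$ in absolute value, and hence of norm $L\le18n^{3/2}\tau$.

After $T$ steps of projected stochastic subgradient descent, the averaged iterate has suboptimality $O(DL\sqrt{\log(2/\delta)/T})$ with probability $1-\delta$. This follows from the usual regret bound and Azuma's inequality; see \citet{njls}. Since $DL\le18n^2$, $O(n^4\log n)$ calls give a $w$ with $\Psi(w)\le\Psi(w^*)+1/10$, with probability $1-1/(2n)$.

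Put $\rho_i=w_i/w_i^*$. By Lemma~\ref{lem:nash},
\[
\tfrac1{10}\ge\Omega_\tau(w)-n-\sum_i\log\rho_i\ge\sum_i(\rho_i-1-\log\rho_i).
\]
Every summand on the right is nonnegative, so $\rho_i\in[1/2,2]$ for all $i$. The first inequality then gives $\Omega_\tau(w)\le2n$.

The supremum defining $\Omega(\one)$ lies in $[0,7n]$. By Hoeffding's inequality, $O(n^2\log n)$ further calls give an estimate $\widehat\Omega\ge n\tau$ within $1/2$ of $\Omega_\tau(\one)$, with probability $1-1/(2n)$. Since $\Omega_\tau(\one)\ge1$, the estimate is within a factor $2$. By subadditivity, $u=w+(n/\widehat\Omega)\one$ satisfies \eqref{eq:balanced}.
\end{proof}

\subsection{Two standard estimates}

The next two lemmas are weighted versions of the arguments of \citet{lrs}. Fix $f_0\in\F$ with $\E(f_0-f^B)^2\le\tau$. Write $b_i=f^B(X_i,A_i)-f_0(X_i)$ and $\xi_i=Y_i-f^B(X_i,A_i)$.

\begin{lemma}\label{lem:insample}
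Condition on the features, the attributes and weights $u\ge0$ chosen without the labels. Then $e=\fhat_u-f_0$ satisfies
\[
\E\sum_iu_ie_i^2\le\Omega(u)+8\|u\|_\infty\sum_ib_i^2.
\]
\end{lemma}

\begin{proof}
Comparing the weighted losses of $\fhat_u$ and $f_0$ gives $\sum u_ie_i^2\le2\sum u_i(\xi_i+b_i)e_i$. Since $2b_ie_i\le e_i^2/2+2b_i^2$, rearranging yields
\[
\sum_iu_ie_i^2\le\sum_iu_i(8\xi_ie_i-e_i^2)+8\sum_iu_ib_i^2.
\]
The $\xi_i$ are independent, centered and lie in $[-1,1]$. Given them, draw independent signs $\eps_i$ with conditional means $\xi_i$. Unconditionally these signs are uniform and independent. By Jensen's inequality, the expected supremum over $\F-\F$ of the first sum on the right is at most $\Omega(u)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi(x)$ be $|x|$ or $x^2$, and let
\[
\Delta=\sup_{e\in\F-\F}\Big(n\,\E\big[\one\{A=a\}\phi(e(X))\big]-2\sum_iI_i\phi(e_i)\Big)\ge0.
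\]
Then $\E\Delta\le\E\,\Omega(I)$.
\end{lemma}

\begin{proof}
Write $\phi_i=I_i\phi(e_i)$, and let $\phi_i'$ be the same quantity on an independent sample. We have $\phi_i'-2\phi_i=\frac32(\phi_i'-\phi_i)-\frac12(\phi_i'+\phi_i)$. Jensen's inequality, followed by random swaps between the two samples, gives
\[
\E\Delta\le\E\sup_e\sum_i(3\eps_i\phi_i-\phi_i)\le\E\sup_e\sum_iI_i\big(3\eps_i\phi(e_i)-e_i^2\big),
\]
where we used $\phi(x)\ge x^2$ on $[-1,1]$.

The function $3\phi$ is $8$-Lipschitz on $[-1,1]$, so we may replace $3\phi(e_i)$ by $8e_i$ one index at a time \citep{mz}. Indeed, let $I_i=1$ and let $U(e)$ collect all terms other than $3\eps_i\phi(e_i)$. The average over $\eps_i$ is
\[
\tfrac12\sup_{e,e'}\big[U(e)+U(e')+3\phi(e_i)-3\phi(e_i')\big]\le\tfrac12\sup_{e,e'}\big[U(e)+U(e')+8|e_i-e_i'|\big],
\]
and by symmetry the absolute value can be dropped. After all replacements we obtain $\E\,\Omega(I)$.
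\end{proof}

Taking $u=I$ and $\phi(x)=x^2$ gives the bound quoted for the group's own ERM. The two lemmas give $n\,\E[\one\{A=a\}e^2]\le3\,\E\Omega(I)+16n\tau$. Hence $n\,\E[\one\{A=a\}(\fhat_I-f^B)^2]\le6\,\E\Omega(I)+34n\tau\le34\,np_a\cE_a$.

\subsection{Concluding the proof}

Let $u$ come from Lemma~\ref{lem:compute}, let $e=\fhat_u-f_0$, and let $G$ be the event \eqref{eq:balanced}. This event does not involve the labels. On $G$ we have $\Omega(u)\le4n$ and $\|u\|_\infty\le4/\tau$, so Lemma~\ref{lem:insample} gives
\begin{equation}\label{eq:36}
\E\Big[\one_G\sum_iu_ie_i^2\Big]\le36n.
\end{equation}

\paragraph{The bound in terms of $\cE_a$.}
On $G$, Lemma~\ref{lem:nash} gives $\sum_iI_i/u_i\le2\Omega_\tau(I)$. Also $\E\,\Omega_\tau(I)\le np_a\cE_a$. Apply the Cauchy--Schwarz inequality to the sum and then to the expectation. Since $\Pr[G^c]\le1/n$,
\[
\E\sum_iI_i|e_i|\le\sqrt{36n\cdot2np_a\cE_a}+1.
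\]
Now apply Lemma~\ref{lem:transfer} with $\phi(x)=|x|$, and use $2+\E\,\Omega(I)\le2np_a\cE_a$. This gives
\[
\E\big[|e(X)|\ \big|\ A=a\big]\le17\sqrt{\cE_a/p_a}+2\cE_a.
\]
Moreover, $\E[|f_0-f^B|\mid A=a]\le\sqrt{\tau/p_a}\le\sqrt{\cE_a}$. If $\cE_a\le1$, then \eqref{eq:sandwich} bounds the expected gap by $20\sqrt{\cE_a/p_a}$. If $\cE_a>1$, that bound is trivial.

\paragraph{The bounds in terms of $\cE$.}
On $G$ we have $\sum_ie_i^2\le\frac{2\Omega_\tau(\one)}n\sum_iu_ie_i^2$. By \eqref{eq:36} and Cauchy--Schwarz,
\[
\E\Big(\sum_ie_i^2\Big)^{1/2}\le\sqrt{72n\cE}+1\le9.5\sqrt{n\cE},
\]
since $n\cE\ge1$. Apply Lemma~\ref{lem:transfer} to the whole population with $\phi(x)=x^2$. It gives $\E\|e\|_{L^2(\mu)}\le(9.5\sqrt2+1)\sqrt\cE$. Adding $\|f_0-f^B\|\le\sqrt\tau\le\sqrt\cE$ shows that $\E\sqrt{\cL(\fhat_u)-\cL^*}\le16\sqrt\cE$. The remaining calibration bound follows from \eqref{eq:sandwich}. \qed

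\section{Proofs of the lower bounds}

Two of the proofs use the following dedicated learner for a group of mass $p$. It predicts the constant
\begin{equation}\label{eq:mean}
\frac12+\frac1{pn}\sum_iI_i\Big(Y_i-\frac12\Big),
\end{equation}
clipped to $[0,1]$. Before clipping, this is unbiased for $\E[Y\mid A=a]$ and has variance at most $1/(4pn)$. Hence, for a group determined by $X$,
\begin{equation}\label{eq:ra}
r_a\le\sup_{f\in\F}\mathrm{Var}(f(X)\mid A=a)+\frac1{4pn}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:erm}}

Let $X=(x_0,\dots,x_M)$. With probability $p$, the individual belongs to the group, $X=(1,0,\dots,0)$ and $Y=1$. Otherwise $x_0=0$, the other coordinates are independent uniform signs, and $Y$ is an independent fair coin. Let $\F=\{\frac12+\frac12\langle\theta,x\rangle:\|\theta\|_1\le1\}$. The Bayes score corresponds to $\theta=(1,0,\dots,0)$, and \eqref{eq:ra} gives $r_a\le1/(4pn)$.

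Suppose $m$ examples fall in the group. With probability at least $1-(1-2^{-n})^M$, some coordinate equals $2Y_i-1$ on all the other examples. On this event, the least total loss for a given $\theta_0$ is attained by putting the remaining budget $1-|\theta_0|$ on that coordinate. It equals
\[
\tfrac14\big[m(1-\theta_0)^2+(n-m)\theta_0^2\big].
\]
So every ERM has $\theta_0=m/n$, and its gap on the group is $(1-m/n)/2$. This has mean $(1-p)/2$. Taking $M$ large proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

Let $X\in\{0,1\}^M$ have independent Bernoulli$(p)$ coordinates, and let
\[
\F=\Big\{\tfrac12+\sum_j\theta_j(x_j-p):\|\theta\|_1\le\gamma\Big\}.
\]
Group $j$ is $\{x_j=1\}$. On it, every $f\in\F$ has variance at most $p(1-p)\|\theta\|_2^2\le\gamma^2p(1-p)$. The bound on $r_a$ follows from \eqref{eq:ra}.

Fix a blind learner, and regard its coins as part of the sample. Let $m=\int\fhat\,d\mu$, and let $m_j$ be the mean of $\fhat$ on group $j$. The covariance of $\fhat$ with $x_j$ is $p(m_j-m)$. By Bessel's inequality, $\sum_j(m_j-m)^2\le1/(4p)$.

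Let $P_{\pm j}$ be the law of the sample when $f^U=\frac12\pm\gamma(x_j-p)$, and $P_0$ its law when $f^U=\frac12$. The likelihood ratios $L_{\pm j}=dP_{\pm j}/dP_0$ are at most $2^n$. So for either sign,
\begin{equation}\label{eq:bessel}
\frac1M\sum_j\E_{\pm j}|m_j-m|\le2^n\,\E_0\frac1M\sum_j|m_j-m|\le\frac{2^n}{\sqrt{4pM}}.
\end{equation}
For a common sign, $\E_0[L_{\pm j}L_{\pm k}]=(1+4\gamma^2\mathrm{Cov}(x_j,x_k))^n$. This equals $1$ if $j\ne k$ and is at most $2^n$ if $j=k$. Thus $\frac1M\sum_jL_{\pm j}$ has variance at most $2^n/M$ under $P_0$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
\Big|\frac1M\sum_j\E_{\pm j}\,m-\E_0\,m\Big|\le\sqrt{2^n/M}.
\end{equation}

By \eqref{eq:sandwich}, under $P_{\pm j}$ the gap on group $j$ is at least $\gamma(1-p)\pm(\frac12-m_j)$. Average this over $j$ and over both signs. By \eqref{eq:bessel} and \eqref{eq:chi}, the average expected gap is at least
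\[
\gamma(1-p)-\frac{2^n}{\sqrt{4pM}}-\sqrt{\frac{2^n}M}.
\]
This exceeds $\gamma(1-p)-\eta$ for large $M$, independently of the learner. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\paragraph{Construction.}
Let $\X=\{1,\dots,N\}$, where $N$ is large in terms of $n$, $p$, $\gamma$ and $Q$ only. Draw $\nu\in\{-1,0,1\}^N$ with independent coordinates, each equal to $1$ with probability $p$ and to $-1$ with probability $p$. Put $A=\nu(X)$ and $f^B=\frac12+\gamma\nu$. With $\beta=6p\gamma^2$, define
\[
K_0=\{g+g':\|g\|_\infty\le\beta,\ \|g'\|_\infty\le\tfrac14,\ \|g'\|_1\le\tfrac t4\},
\qquad
K=\mathrm{conv}(K_0\cup\{\pm\gamma\nu\}),
\]
where $\|\cdot\|_1$ is the unnormalized norm on $\R^N$. Let $\F=\frac12+K$. This is a convex class of scores containing $f^B$, and $\F-\F=2K$. The support function of $K_0$ is
\[
\psi(q)=\beta\|q\|_1+\tfrac14\,t\,\kappa(q),
\]
where $\kappa(q)$ is the average of the $t$ largest values of $|q(x)|$.

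\paragraph{The oracle does not reveal $\nu$.}
With probability at least $1-n^2/N$, the sampled features are distinct. Condition on such a sample. The coordinates of $\nu$ remain independent. At a sampled point with label $y$, the posterior probabilities of $\nu(x)=\pm1$ are $p(1\pm2\gamma(2y-1))$. So at every point, $|\E\,\gamma\nu(x)|\le4p\gamma^2$ and $\E(\gamma\nu(x))^2=2p\gamma^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E\,e^{\lambda\gamma\nu(x)}\le e^{\beta|\lambda|}\qquad\text{for }|\lambda|\le1.
\]

Fix $q\ne0$ and write $\kappa=\kappa(q)$. Its $t$ largest coordinates contribute at most $\gamma t\kappa\le t\kappa/8$ to $\langle q,\gamma\nu\rangle$. The others have $|q(x)|\le\kappa$. By Chernoff's bound with $\lambda=q(x)/\kappa$, they contribute more than $\beta\|q\|_1+t\kappa/8$ with probability at most $e^{-t/8}$. The same applies to $-q$, so
\begin{equation}\label{eq:mask}
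\Pr\big[\,|\langle q,\gamma\nu\rangle|>\psi(q)\,\big]\le2e^{-t/8}\le\frac1{8Q}.
\end{equation}
This holds trivially for $q=0$.

Every oracle call amounts to minimizing a convex quadratic $J$ over $K$. Consider a \emph{simulated} run, in which each call is answered by a minimizer $g$ of $J$ over $K_0$, chosen by a fixed rule. This run depends only on the sample and the learner's coins. Optimality over $K_0$ means that $q=-\nabla J(g)$ satisfies $\langle q,g\rangle=\psi(q)$. If $|\langle q,\gamma\nu\rangle|\le\psi(q)$, then $g$ maximizes $\langle q,\cdot\rangle$ over $K$ as well, so it minimizes $J$ over $K$.

Let the true oracle return this $g$ whenever it is a minimizer over $K$, and any minimizer otherwise. By \eqref{eq:mask} and a union bound, the true and simulated runs agree with probability at least $7/8-n^2/N$.

\paragraph{The calibration gap.}
Given the sample, the simulated output $\fhat$ is independent of the unsampled coordinates of $\nu$, which have mean zero. By Chebyshev's inequality, as $N\to\infty$,
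\[
p_{\pm1}\to p,\qquad\int(f^B-\fhat)\,\nu\,d\mu\to2p\gamma
\]
in probability, uniformly over learners. By \eqref{eq:sandwich}, the integral is at most $\sum_{a=\pm1}p_a\gap_{\fhat}(a;A)$. So for large $N$, with probability at least $3/4$, both masses lie in $[p/2,2p]$ and the true output has a gap of at least $\gamma/2$ on one of the two groups. Fix a $\nu$ for which this event has conditional probability at least $3/4$. The masses depend only on $\nu$, so they lie in $[p/2,2p]$.

\paragraph{The groups are easy.}
On a group $a=\pm1$, every $e\in2K$ equals $c+g$, where $c$ is a constant with $|c|\le1/4$ and $g\in2K_0$. Therefore
\[
8\eps_ie_i-e_i^2\le8\eps_ic-c^2+9|g(X_i)|.
\]
Suppose the sampled features are distinct and $m$ of them lie in the group. The terms involving only $c$ contribute at most $16$ to $\Omega(I)$, as in Example~\ref{ex}. Also $\sum_iI_i|g(X_i)|\le2\beta m+t/2$. If there are repetitions, we use $\Omega(I)\le7n$. For large $N$ this gives $\E\,\Omega(I)\le17+18\beta np_a+4.5t$. Since $t\ge23$,
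\[
\cE_a\le18\beta+\frac{6t}{np_a}\le108p\gamma^2+\frac{12t}{np}\le120p\gamma^2.
\]
Hence $\sqrt{\cE_a/p_a}\le16\gamma$, which completes the proof. \qed

\medskip
Finally, we verify that the obstacle is computational. Every score in $\F$ is within $\beta+\sqrt{t/N}$, in $L^2(\mu)$, of the segment joining $\frac12-\gamma\nu$ to $\frac12+\gamma\nu$. A learner that knows this segment can run ERM on it. By Appendix~\ref{app:erm}, its expected excess risk is $O(\beta^2+1/n)$ for large $N$. By \eqref{eq:sandwich}, its expected gap on both groups is $O(\beta/\sqrt p+1/\sqrt{pn})=O(\gamma\sqrt p)$.

\end{document}
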